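# An ideal wild bootstrap for heteroskedastic analysis of covariance: exponentially small level error for light-tailed errors with bounded densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For skewed errors, the rejection probability of a wild bootstrap test in a heteroskedastic analysis of covariance (ANCOVA) generally misses the nominal level by a term of order $1/N$. The reason is that no multiplier distribution reproduces both the third and the fourth moments. We replace the multiplier distribution by a linear functional that reproduces all moments, and use it to calibrate the critical value of White's Wald statistic a growing number of times. The resulting critical value is a nonrandomized function of the residuals.

We consider a fixed number of regressors, leverages of order $1/N$, and independent centered errors with uniformly bounded variances and densities. Each subject may have its own unknown error distribution. If the tails are uniformly subexponential, then for each $a<1/16$ the test can be tuned to have level error $O(\exp(-N^{a}))$, while remaining asymptotically equivalent to White's test. Conversely, no test with nontrivial local power has worst-case level error below $\exp(-C\sqrt N)$. Under $2+\gamma$ bounded moments, one choice of the tuning parameter gives level error $O(N^{-\gamma/2})$ up to logarithms, for every $\gamma>0$.

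**Keywords**

Analysis of covariance, Bootstrap calibration, Heteroskedasticity, Level error, Similar test, Wild bootstrap

## 1 Introduction

### 1.1 The level of tests in the general ANCOVA model

Zimmermann, Pauly and Bathke (2017) studied an ANCOVA model in which the variance and the shape of the error distribution may change from subject to subject. They combined the Wald statistic of White (1980) with a Rademacher wild bootstrap and proved that the rejection probability converges to the nominal level. In their simulations the method worked well in most settings. With lognormal errors, however, the rejection rates at the 5% level ranged from 2.4% to 14.6%.

This leads to the question of how closely the level can be kept at all in such a model. We call the absolute difference between the null rejection probability and the nominal level the *level error*. There are as many unknown distributions as observations, so one might expect a barrier at some fixed power of the sample size $N$.

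### 1.2 Higher-order accuracy under heteroskedasticity

The wild bootstrap (Wu, 1986; Liu, 1988; Mammen, 1993) multiplies the residuals by independent copies of a variable $W$ with mean zero and variance one. Reproducing the $k$-th moments of the errors requires $EW^k=1$. Since $EW^4\ge 1+(EW^3)^2$, one has to choose between skewness and kurtosis (Davidson and Flachaire, 2008). For two-sided tests with skewed errors, a term of order $1/N$ therefore generally remains (Djogbenou, MacKinnon and Nielsen, 2019).

Two recent papers remove this term. Gafarov and Ura (2026) give an analytic critical value with level error $o(1/N)$ for one restriction, fixed regressors and $N$ heterogeneous clusters. For self-normalized sums of identically distributed vectors, Das (2026) shows that a double wild bootstrap need not improve on $1/N$. He obtains $O(N^{-2})$ in fixed dimension by combining two wild bootstrap runs.

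For identically distributed data with enough moments and smoothness, any fixed order can be reached by inverting Edgeworth expansions (Hall, 1983; Withers, 1983) or by iterating the bootstrap (Beran, 1988; Hall and Martin, 1988). These results keep the number of corrections fixed. Their predecessors are the series of Welch (1947) and James (1951) for normal samples with unequal variances. Even for two normal samples, sufficiently regular tests with level error zero do not exist (Linnik, 1968).

Another line of work bounds the rejection probability from above only. It uses information such as a known range of the data (Romano and Wolf, 2000) or normality of the errors (Pötscher and Preinerstorfer, 2025).

### 1.3 Objectives

We show that heterogeneity of the errors imposes no polynomial barrier. For designs with small leverages and errors with a continuous component, we construct a critical value whose level error is bounded by two terms. The first decreases exponentially in the number of calibration steps, which may be a power of $N$. The second measures the chance of a very large error (Theorem 1). For light tails the total is exponentially small in a power of $N$. We are not aware of an earlier bound of this kind for a studentized test in a nonparametric model without symmetry, even for the mean of identically distributed observations. Theorem 2 shows that, for tests with nontrivial local power, only the power of $N$ in the exponent can be improved.

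Three ideas are borrowed. Determining a critical value from an operator equation goes back to Welch (1947). Correcting it by an estimate of its own level is bootstrap calibration (Loh, 1987; Hall and Martin, 1988). Running a long iteration on slowly shrinking complex domains is a technique from averaging theory (Nekhoroshev, 1977; Neishtadt, 1984). We combine them with an exact identity for an ideal multiplier, which removes the $N$ unknown distributions from the operator equation. The proofs are given in the Appendix.

## 2 White's statistic in the general ANCOVA model

Consider the linear model $Y=X\beta+\varepsilon$, where $X$ is a fixed $N\times p$ matrix of rank $p$. We test $H_0:H\beta=0$, where $H$ is a $q\times p$ matrix of rank $q$. In an ANCOVA, the columns of $X$ are cell indicators and covariates, and $H$ describes a main, interaction or nested effect.

White's statistic does not depend on the parametrization. We therefore take $X'X=I_p$ and let the last $p-q$ columns span the null model. Write $x_i'$ for the $i$-th row of $X$ and $v_i$ for the first $q$ coordinates of $x_i$. For a vector $e$ of length $N$, let $u(e)=e-XX'e$ be its residual vector. With $\hat u=u(Y)=u(\varepsilon)$, the statistic is

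$$T=Z'\hat\Omega^{-1}Z,\qquad Z=\sum_i v_iY_i,\qquad \hat\Omega=\sum_i v_iv_i'\hat u_i^2 .$$

Under $H_0$ we have $Z=\sum_i v_i\varepsilon_i$. Let $G$ and $g$ be the distribution function and density of $\chi^2_q$. Fix $\alpha\in(0,1)$ and put $c_0=G^{-1}(1-\alpha)$. White's test rejects if $T>c_0$.

We make the following assumptions, with a constant $K\ge1$.

**(A1)** The errors are independent, with $E\varepsilon_i=0$ and $E\varepsilon_i^2\le K$.

**(A2)** The leverages satisfy $|x_i|^2\le K/N$.

**(A3)** The distribution of each $\varepsilon_i$ dominates a measure of mass at least $1/K$ whose Lebesgue density is bounded by $K$.

### 2.1 Interpretation of the assumptions

Assumption (A1) involves neither symmetry nor any relation between the error distributions of different subjects. Assumption (A2) holds for bounded covariates, comparable group sizes and a nondegenerate within-group covariance matrix of the covariates. These are conditions (GA2) and (GA3) of Zimmermann et al. (2017).

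Assumption (A3) is not needed for their consistency theorem. It plays the role that Cramér's condition has in Edgeworth theory. It holds for uniformly bounded densities and permits atoms, but it excludes purely discrete errors. It also bounds the variances away from zero.

## 3 The ideal wild bootstrap

### 3.1 A multiplier that reproduces all moments

An ideal multiplier would satisfy $EW=0$ and $EW^k=1$ for every $k\ne1$. No probability distribution has these moments, but the linear functional

$$E^\circ F(W)=F(1)-F'(0)$$

does. It gives $E^\circ F(Wy)=F(y)-yF'(0)$. Hence, for independent, bounded and centered errors and smooth functions $F_i$,

$$E\prod_i E^\circ F_i(W\varepsilon_i)=E\prod_i F_i(\varepsilon_i).\tag{1}$$

Thus the ideal wild bootstrap, applied to the errors, is exactly unbiased whatever their distributions are. The identity is related to the products $\prod_i(1+\mathrm it\varepsilon_i)$ used by McLeish (1974). Since one cannot sample from $E^\circ$, we evaluate its bootstrap probabilities analytically.

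### 3.2 The bootstrap acceptance probability

Fix an integer $J\ge4$. For multi-indices $\nu\in\mathbb N_0^p$, consider the power sums

$$w_{\nu,k}(e)=\sum_i x_i^\nu e_i^k,\qquad k\ge1,\quad |\nu|+k\le J .$$

Write $w=(\lambda,P)$, where $\lambda$ collects the coordinates with $k=1$ and $P$ those with $k\ge2$. We treat these coordinates as free variables. Let $\Omega(P)$ be the symmetric matrix of coordinates for which $\Omega(P(e))=\sum_i v_iv_i'e_i^2$.

Passing to residuals acts on power sums through a polynomial map $\operatorname{Res}$. To obtain its coordinate $(\nu,k)$, $k\ge2$, put $b=(w_{\nu',1})_{|\nu'|=1}$ and expand $x^\nu(y-x'b)^k$ in monomials $x^{\nu'}y^{k'}$. Replace each monomial by $w_{\nu',k'}$ if $k'\ge1$, and by $\sum_i x_i^{\nu'}$ if $k'=0$. Then

$$\operatorname{Res}w(e)=P(u(e)),\qquad \operatorname{Res}(0,P)=P .$$

Next, let $\tau$ and $\zeta$ be variables dual to $Z$ and $w$. With $v$ denoting the first $q$ coordinates of $x$, put

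$$f(x,y)=\tau'v\,y+\sum_{\nu,k}\zeta_{\nu,k}x^\nu y^k=f_1+f_2,$$

where $f_1$ is the part linear in $y$. Then $E^\circ e^{f(x,Wy)}=e^f-f_1$. The power series

$$\varphi=\log(e^f-f_1)-f_2-\tfrac12(\tau'v\,y)^2$$

contains only monomials $x^\nu y^k$ with $k\ge2$. For small $(\tau,\zeta)$, the ideal bootstrap generating function of $(Z,w)$, given a vector $e$ with $P=P(e)$, is

$$\prod_i(e^f-f_1)(x_i,e_i)=\exp\Big\{\tfrac12\tau'\Omega(P)\tau+\zeta'(0,P)+\Lambda^\infty\Big\},\qquad \Lambda^\infty=\sum_i\varphi(x_i,e_i).\tag{2}$$

The first two terms in the exponent describe a normal vector $Z$ and a constant vector $w=(0,P)$. The last term contains all corrections. Let $\Lambda(\tau,\zeta;P)$ be obtained from $\varphi$ by replacing $x^\nu y^k$ by $P_{\nu,k}$ if $|\nu|+k\le J$, and by zero otherwise.

A real-analytic function $\eta$ on $\{P:\Omega(P)>0\}$ specifies a critical value $c_0e^{\eta(P(\hat u))}$. The corresponding test accepts if $Z'M_\eta(P(\hat u))^{-1}Z\le1$, where $M_\eta(P)=c_0e^{\eta(P)}\Omega(P)$. Let $\Psi(\mu,M,\Omega)$ be the $N(\mu,\Omega)$ probability of the ellipsoid $\{z:z'M^{-1}z\le1\}$.

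For a power series $S(\tau,\zeta)$, let $[S]_J$ consist of its terms of degree at most $J$ in $\tau$ and at most $J$ in $\zeta$. We define the ideal bootstrap acceptance probability by

$$\mathcal B\eta(P)=\big[e^{\Lambda(\cdot\,;P)}\big]_J(\partial_\mu,\partial_w)\,\Psi\big(\mu,M_\eta(\operatorname{Res}w),\Omega(P)\big)\Big|_{\mu=0,\;w=(0,P)} .\tag{3}$$

### 3.3 Calibration and accuracy of the test

Starting from White's test, we correct the critical value $J$ times:

$$\eta_0=0,\qquad \eta_{r+1}=\eta_r-\frac{\mathcal B\eta_r-(1-\alpha)}{c_0\,g(c_0)},\qquad \hat c_J=c_0\exp\eta_J(P(\hat u)).\tag{4}$$

Each $\eta_r$ is real-analytic on $\{\Omega(P)>0\}$ and results from finitely many differentiations. The test rejects if $T>\hat c_J$. If $\hat\Omega$ is singular, we set $T=0$ and $\hat c_J=c_0$. The only tuning parameter is $J$.

**Theorem 1.** *Assume (A1)–(A3). Let $J\ge4$ and $J\le B\le\sqrt N\,J^{-7}$, and put*

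$$\Delta(B)=B^{-1}\sum_i E\big(|\varepsilon_i|\,1\{|\varepsilon_i|>B\}\big).$$

*There is a constant $C$, depending only on $p$, $K$ and $\alpha$, such that the following statements hold.*

1. *Under $H_0$,* $\ \big|\Pr(T>\hat c_J)-\alpha\big|\le Ce^{-J}+2\Delta(B)$.
2. *For every $\beta$,* $\ \Pr\big(|\hat c_J-c_0|>CJ^{12}B^2/N\big)\le Ce^{-J}+2\Delta(B)$.

The number $B$ enters only the bound, so it can be chosen to suit the tails.

**Corollary 1.** *Assume (A1)–(A3), with $p$, $K$ and $\alpha$ fixed. The following bounds are uniform over designs and error distributions.*

1. *Suppose that $E\exp(|\varepsilon_i|^\theta/K)\le K$ for all $i$, with $\theta\in(0,1]$. If $J=\lceil N^a\rceil$ and $0<a<\theta/(2+14\theta)$, the level error is $O(\exp(-N^a))$, and $\hat c_J=c_0+O_P(N^{14a-1})$.*
2. *Suppose that $E|\varepsilon_i|^{2+\gamma}\le K$ for all $i$, with $\gamma>0$. If $J=\lceil(\log N)^2\rceil$, the level error is $O\big(N^{-\gamma/2}(\log N)^{14(2+\gamma)}\big)$, and $\hat c_J\to c_0$ in probability.*

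Part 1 with $\theta=1$ covers normal, double exponential and centered chi-square errors with bounded subject-specific scales, bounded away from zero. The test in part 2 does not depend on $\gamma$. For centered lognormal errors with such scales, its level error is therefore smaller than every power of $N$.

In both cases the test agrees with White's test with probability tending to one, whenever $T$ diverges or has a continuous limit distribution. In particular, no local asymptotic power is lost. Since $\hat c_J$ depends on the responses only through the residuals, the same error bounds hold for the coverage of the associated confidence ellipsoid for $H\beta$.

As an illustration, take the one-sample problem and let $m_3$ and $m_4$ be the standardized third and fourth moments of the residuals. For fixed $J\ge8$, the terms of order $1/N$ in $\eta_1$ are

$$\frac1N\Big\{c_0+\frac{m_3^2}{9}(c_0^2+2c_0-3)-\frac{m_4}{6}(c_0-3)\Big\}.$$

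This is the classical correction for Student's statistic (Hall, 1992), with both the skewness and the kurtosis term in place.

## 4 A lower bound for all tests

The next result shows that the dependence on the tails in Theorem 1 cannot be avoided by another construction.

**Theorem 2.** *Let $d\ge1$, and let $\psi_N$ be any tests, randomized or not. Suppose that, for standard normal errors, $\psi_N$ has power at least $\alpha+1/d$ at some $\beta_N$ with $|X\beta_N|\le d$. Let $\theta\in(0,1]$.*

*There is a constant $C$ such that, for all large $N$, some independent centered errors with variances at most $2$, densities at most $1$ and $E\exp|\varepsilon_i|^\theta\le16$ give*

$$|E\psi_N-\alpha|\ge\exp(-CN^{\theta/2})\qquad\text{at }\beta=0 .$$

*If the exponential moment condition is replaced by $E|\varepsilon_i|^{2+\gamma}\le K_\gamma$, for a suitable constant $K_\gamma$, the same statement holds with lower bound $N^{-C}$.*

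Consider the error class of Corollary 1, part 1, with $K\ge16$. The supremum of the exponents $a$ for which a test with nontrivial local power can have level error $O(\exp(-N^a))$ thus lies between $\theta/(2+14\theta)$ and $\theta/2$. The ratio of these bounds tends to one as $\theta\to0$.

## 5 Concluding remarks

Under (A1)–(A3) and a light-tail condition, a vanishing change of the critical value makes the level error of White's test exponentially small in a power of $N$. The conflict between skewness and kurtosis in the wild bootstrap is therefore not a limitation of the model. What does limit the accuracy of every test is the possibility of rare errors of size about $\sqrt N$.

These results describe what is attainable in principle. We have not evaluated the constants, the exponent $1/16$ is unlikely to be optimal, and the cost of computing (4) grows rapidly with $J$. We therefore make no claim about the performance at the sample sizes of a preclinical trial. Nor do we claim that the exponent $\gamma/2$ in Corollary 1 is optimal. The exact exponents, an efficient algorithm, and extensions to discrete or clustered errors are left for future work.

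## Appendix: Proofs

### A.1 Proof of Theorem 1

Positive constants $C$ and $c$ depend only on $p$, $K$ and $\alpha$, and may change from line to line. By enlarging the constant in the theorem, we may assume that $J$ exceeds any given constant of this kind. Note that $N\ge J^{16}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell^1$ norm. Balls in the space of power sums are complex $\ell^1$ balls.

Steps 1 and 2 are preparatory. Step 3 shows that $\mathcal B\eta_J$ is exponentially close to $1-\alpha$. Steps 4 to 6 relate $\mathcal B\eta_J$ to the true acceptance probability by Fourier inversion.

#### Step 1: Reduction to bounded errors

Let $m_i=E(\varepsilon_i1\{|\varepsilon_i|\le B\})$. Then $|m_i|\le E(|\varepsilon_i|1\{|\varepsilon_i|>B\})\le K/B$. Independently for each $i$, replace $\varepsilon_i$ by $-B\operatorname{sign}(m_i)$ with probability $|m_i|/(B+|m_i|)$, and by $\varepsilon_i1\{|\varepsilon_i|\le B\}$ otherwise. The probability that any error changes is at most $2\Delta(B)$.

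The new errors are centered, bounded by $B$, and have variances at most $2K$. By Chebyshev's inequality and (A3), each has a component of mass at least $1/(2K)$, supported in $[-2K,2K]$, with density at most $K$. In particular, the variances are at least $c$. It suffices to prove the theorem for such errors, without the term $2\Delta(B)$.

#### Step 2: Coordinates and basic estimates

Put

$$h=\frac{8B}{\sqrt N},\qquad \kappa=hJ^6\le\frac8J,\qquad L=8p\sqrt K,\qquad \xi_i=\frac{\sqrt N x_i}{L},\qquad s_i=\frac{e_i}{8B}.$$

The entries of $\xi_i$ are bounded by $1/(8p)$, and $|s_i|\le1/8$ for $e\in[-B,B]^N$. Let $[\nu]=|\nu|!/\nu!$. We use the identities

$$\sum_{|\nu|=j}[\nu]\,|\xi^\nu|=\|\xi\|^j,\qquad \sum_{\nu+\nu'=\nu'',\ |\nu'|=l}[\nu][\nu']=[\nu'']\quad(l\le|\nu''|).\tag{5}$$

Multiply each coordinate of $w$ by a constant, so that from now on

$$w_{\nu,k}(e)=h^2[\nu]\sum_i\xi_i^\nu s_i^k,$$

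and divide $\zeta_{\nu,k}$ by the same constant. This leaves (3), and hence the test, unchanged. The linear map $P\mapsto\Omega(P)$ has norm at most $C$, and $P_{0,2}(e)=|e|^2/N$.

Let $\bar w=Ew(\varepsilon)=(0,\bar P)$. Then $\|\bar P\|\le C$, and the eigenvalues of $\Omega(\bar P)$ lie in $[c,C]$.

*(a) Concentration.* Coordinate $(\nu,k)$ of $w(\varepsilon)-\bar w$ equals $h\,\omega_{\nu,k}S_{\nu,k}$, where $\omega_{\nu,k}=[\nu](8p)^{-|\nu|}8^{1-k}$. Here $S_{\nu,k}$ is a sum of independent centered variables, each bounded by $h/4$, with total variance at most $2K$. Hence $Ee^{zS_{\nu,k}}\le e^{Cz^2}$ for real $|z|\le2/h$. Since $\sum\omega_{\nu,k}<2$, convexity gives

$$E\exp\big(z\|w(\varepsilon)-\bar w\|/h\big)\le2e^{Cz^2},\qquad 0\le z\le1/h.\tag{6}$$

Define $\mathcal A=\{e\in[-B,B]^N:\|w(e)-\bar w\|\le hJ\}$, and write $\mathcal A$ also for the event $\{\varepsilon\in\mathcal A\}$. By (6), $\Pr(\mathcal A^c)\le2e^{-cJ^2}$.

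*(b) The residual map.* In the new coordinates, taking residuals replaces $s$ by $s-\xi'b$, with $b=L^2(64B^2)^{-1}(w_{\nu,1})_{|\nu|=1}$. Let $w=(\lambda,P)$ be complex, with $\|w\|\le C$.

By (5), the terms of degree $l$ in $b$ with $1\le l<k$ contribute at most $(J\|b\|)^l\|w\|/l!$ to $\|\operatorname{Res}w-P\|$. The terms with $l=k\ge2$ contribute at most $CNh^2\|b\|^2$ in total. Since $B\ge J$, we obtain $\|\operatorname{Res}w-P\|\le CJB^{-2}\|\lambda\|\le\|\lambda\|$. Thus, for every $P_0$,

$$\|\operatorname{Res}w-P_0\|\le\|w-(0,P_0)\|.\tag{7}$$

*(c) Derivatives.* With $\phi_\Omega$ the $N(0,\Omega)$ density,

$$\Psi(\mu,M,\Omega)=\det M^{1/2}\int_{|z|\le1}\phi_\Omega(M^{1/2}z-\mu)\,dz .$$

Choose a constant $\rho\in(0,1)$ such that the matrix $(c_0e^z\Omega(P'))^{1/2}$ and the function $\Psi(\mu,c_0e^z\Omega(P'),\Omega(P))$ are holomorphic and bounded by $C$ when $\|\mu\|$, $|z|$, $\|P-\bar P\|$ and $\|P'-\bar P\|$ are below $2\rho$. The function $\Psi$ is even in $\mu$, and $\Psi(0,c_0e^z\Omega,\Omega)=G(c_0e^z)$.

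Put $\delta=\rho/(2J+2)$ and $R=2J/\delta\le CJ^2$. For a power series $S(\tau,\zeta)$, let $\|S\|_R$ be the sum of the absolute values of its terms when all variables equal $R$. This norm is submultiplicative.

Let $F$ be holomorphic on a ball of radius $\delta$. Any partial derivative of order $j$ at the center is bounded by $(j/\delta)^j\sup|F|$. To see this, use one complex variable of modulus below $\delta/j$ for each differentiation and apply Cauchy's estimate. Consequently, at the center,

$$\big|[S]_J(\partial)F\big|\le\|S\|_R\,\sup|F|.\tag{8}$$

*(d) The correction term.* For a series $F=\sum F_{\nu,k}(\tau,\zeta)[\nu]\xi^\nu s^k$, put

$$\|F\|_*=\sum_{j,k}\ \max_{|\nu|=j}\|F_{\nu,k}\|_R .$$

By (5), this norm is submultiplicative. Write $f=A+U_1+U_2$, where $A=Lh\,s\sum_{j\le q}\tau_j\xi_j$, $U_1=f_1-A$ and $U_2=f_2$. Then

$$\|A\|_*\le ChJ^2,\qquad \|U_1\|_*+\|U_2\|_*\le h^2RJ^2\le C(hJ^2)^2 .$$

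Give weight one to $A$, and weight two to $U_1$ and $U_2$. Taylor expansion of the logarithm yields

$$\varphi=\tfrac16A^3+A(U_1+U_2)+\text{terms of weight at least four}.$$

The displayed terms are odd in $\tau$ and have norm at most $C(hJ^2)^3$. The remainder has norm at most $C(hJ^2)^4$. Since $\Lambda=h^{-2}\sum\varphi_{\nu,k}P_{\nu,k}$, it follows that $\|\Lambda\|_R\le C\kappa\|P\|$. The part of $\Lambda$ that is even in $\tau$ has norm at most $Ch^2J^8\|P\|$. For $\|P\|\le C$, therefore,

$$\|e^\Lambda\|_R\le C,\qquad \big\|(e^\Lambda-1)_{\text{even in }\tau}\big\|_R\le C\kappa^2.\tag{9}$$

Finally, let $e\in[-B,B]^N$ and $P=P(e)$. The omitted power sums, with $k\ge2$ and $|\nu|+k>J$, have total absolute value at most $CJ8^{-J}P_{0,2}$. As $\log 8>2$,

$$\|\Lambda^\infty-\Lambda\|_R\le Ce^{-2J}\|P\|.\tag{10}$$

#### Step 3: Accuracy of the calibration

Let $D_r$ be the ball of radius $\rho-r\delta$ about $\bar P$, for $0\le r\le J+1$. The term of order zero in (3) is $G(c_0e^\eta)$, so we write $\mathcal B\eta=G(c_0e^\eta)+\mathcal N\eta$.

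Let $r\le J$, and let $\eta$ and $\tilde\eta$ be holomorphic and bounded by $\rho$ on $D_r$. For $P\in D_{r+1}$, inequality (7) shows that $\operatorname{Res}$ maps the $\delta$-ball about $(0,P)$ into $D_r$. Derivatives of odd order in $\mu$ vanish at $\mu=0$. Hence (8) and (9) show that $\mathcal N\eta$ is holomorphic on $D_{r+1}$, with

$$\sup_{D_{r+1}}|\mathcal N\eta|\le C\kappa^2,\qquad \sup_{D_{r+1}}|\mathcal N\eta-\mathcal N\tilde\eta|\le C\kappa^2\sup_{D_r}|\eta-\tilde\eta| .$$

The recursion (4) reads

$$\eta_{r+1}=\chi(\eta_r)-\frac{\mathcal N\eta_r}{c_0g(c_0)},\qquad \chi(z)=z-\frac{G(c_0e^z)-G(c_0)}{c_0g(c_0)} .$$

Here $\chi(0)=\chi'(0)=0$. Because $\kappa$ is small, induction gives $\sup_{D_r}|\eta_r|\le C\kappa^2$, with $C$ independent of $r$. On this range $|\chi'|\le C\kappa^2$. A second induction therefore gives $\sup_{D_{r+1}}|\eta_{r+1}-\eta_r|\le(C\kappa^2)^{r+1}$. Taking $r=J$, we obtain

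$$|\eta_J(P)|\le C\kappa^2,\qquad |\mathcal B\eta_J(P)-(1-\alpha)|\le e^{-2J}\qquad\text{for }\|P-\bar P\|<\rho/2.\tag{11}$$

On $\mathcal A$, (7) gives $\|P(\hat u)-\bar P\|\le hJ$. Since $\kappa^2=64J^{12}B^2/N$, statement 2 follows.

For the remaining steps, assume $H_0$. Put $\Gamma(P)=M_{\eta_J}(P)^{1/2}$. On the ball of radius $\rho/4$ about $\bar P$, this function is holomorphic, bounded and Lipschitz with constant $C$. At real points it is real symmetric, with eigenvalues in $[c,C]$. For $r\in[1/2,2]$, the acceptance ellipsoid dilated by $r$ has Fourier transform

$$F_{t,r}(P)=\det\Gamma(P)\int_{|z|\le r}e^{-\mathrm it'\Gamma(P)z}\,dz .$$

For $P$ in this ball and real $P_0$ in this ball,

$$|F_{t,r}(P)|\le C\exp\big(C|t|\,\|P-P_0\|\big).\tag{12}$$

#### Step 4: High frequencies

We show that

$$\big|E\big[e^{\mathrm it'Z}F_{t,r}(P(\hat u));\mathcal A\big]\big|\le Ce^{-cJ^{3/2}}\qquad\text{for all }|t|\ge J.\tag{13}$$

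The idea is to condition on a small box on which $F_{t,r}$ is almost a polynomial of low degree, while $e^{\mathrm it'Z}$ is almost orthogonal to all such polynomials.

Put $t_i=t'v_i$. Then $\sum t_i^2=|t|^2$ and $t_i^2\le K|t|^2/N$, so at least $N/(2K)$ indices satisfy $t_i^2\ge|t|^2/(2N)$. Let

$$\ell=\min\Big\{1,\frac{\sqrt{N/K}}{|t|}\Big\},\qquad n=\Big\lceil\frac{J^{3/2}N}{|t|^2\ell^2}\Big\rceil .$$

We have $|t_i|\ell\le1$ and $J^{3/2}\le n\le N/(2K)$. Choose a set $I$ of $n$ of those indices.

Represent each $\varepsilon_i$, $i\in I$, as a mixture of the continuous component from Step 1 and a remainder. Condition on the mixture labels. For an error drawn from the continuous component, condition also on the interval of the grid $\ell\mathbb Z$ that contains it. Condition on the values of all other errors. The errors are then independent and confined to a box with at most $n$ nondegenerate sides, each of length $\ell$.

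At most $6K/\ell$ grid intervals meet $[-2K,2K]$. Those in which the continuous component has mass below $\ell/(24K^2)$ carry total mass at most $1/(4K)$. Thus, independently for each $i\in I$ and with probability at least $1/(4K)$, the conditional density of $\varepsilon_i$ is at most $C/\ell$. Its conditional variance is then at least $c\ell^2$.

Let $a_i$ be the conditional mean of $e^{\mathrm it_i\varepsilon_i}$. For such an index, and with a conditionally independent copy $\varepsilon_i'$,

$$1-|a_i|^2=E\{1-\cos t_i(\varepsilon_i-\varepsilon_i')\}\ge c\,t_i^2\ell^2 .$$

By Chernoff's inequality, there is an integer $m\ge cJ^{3/2}$ such that

$$\sum_{i\in I}(1-|a_i|^2)\ge2m\tag{14}$$

outside an event of probability at most $e^{-cn}$.

Now consider a box that satisfies (14) and contains a point $e^0\in\mathcal A$. Write its points as $e^0+y$, and let $z$ be complex with $|z|\le2$. We have $|u(y)|\le\sqrt n\,\ell$ and $\max_i|u_i(y)|\le(1+K)\ell$. Also $|u(e^0)|\le C\sqrt N$. Since $|X'e^0|\le LJ$, we have $\max_i|u_i(e^0)|\le B+1$. All residuals of $e^0+zy$ therefore have modulus at most $4B$.

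For $|s|,|s'|\le1/2$ we have $\sum_{k\ge2}|s^k-s'^k|\le C(|s|+|s'|)|s-s'|$. With (5) and the Cauchy–Schwarz inequality, this gives

$$\big\|P(u(e^0+zy))-P(u(e^0))\big\|\le C\ell\sqrt{n/N}\le CJ^{3/4}/|t|\le CJ^{-1/4}.$$

By (12), the function $z\mapsto F_{t,r}(P(u(e^0+zy)))$ is holomorphic and bounded by $C\exp(CJ^{3/4})$ for $|z|\le2$. For real $z$ it is bounded by $C$. Its Taylor polynomial of degree $m$, evaluated at $z=1$, is a polynomial $Q(y)$ of degree at most $m$. The approximation error is at most $C\exp(CJ^{3/4})2^{-m}$, so $|Q|\le C$ on the box.

Expand

$$\prod_{i\in I}\big\{a_i+(e^{\mathrm it_i\varepsilon_i}-a_i)\big\}$$

into orthogonal terms, as in Hoeffding (1948). Terms with more than $m$ centered factors are orthogonal to all polynomials of degree at most $m$. The sum of the other terms has squared $L^2$ norm $\Pr(\sum_{i\in I}V_i\le m)$, where the $V_i$ are independent Bernoulli variables with means $1-|a_i|^2$. By (14), this probability is at most $e^{-m/4}$. The conditional expectation of $e^{\mathrm it'Z}F_{t,r}(P(\hat u))$ is therefore $O(e^{-cJ^{3/2}})$.

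Replacing $\mathcal A$ by the event that the box meets $\mathcal A$ changes the expectation in (13) by at most $C\Pr(\mathcal A^c)$. Averaging over the boxes proves (13).

#### Step 5: Low frequencies

Let $|t|\le J$ and $\Phi_t(w)=F_{t,1}(\operatorname{Res}w)$. By (7) and (12), $\Phi_t$ is bounded by $e^{CJ}$ on the ball of radius $\rho/4$ about $\bar w$, and by $C$ on the ball of radius $2\delta$. Let $Q_t$ be its Taylor polynomial of degree $J$ at $\bar w$. Cauchy's estimates along complex lines give

$$|\Phi_t(w)-Q_t(w)|\le e^{CJ}(8\delta/\rho)^{J+1}\le e^{-2J}\quad\text{for }\|w-\bar w\|\le2\delta.\tag{15}$$

They also give $|Q_t(w)|\le\exp\{CJ(1+\|w-\bar w\|)\}$ for all $w$.

Write $P=P(\varepsilon)$. By (1) and (2),

$$Ee^{\mathrm it'Z+\zeta'w(\varepsilon)}=E\exp\big\{-\tfrac12t'\Omega(P)t+\zeta'(0,P)+\Lambda^\infty(\mathrm it,\zeta)\big\}.$$

The series converge for small $\zeta$ by Step 2(d), since $|t|\le R$. Applying $Q_t(\partial_\zeta)$ at $\zeta=0$ and using Leibniz's rule, we obtain the exact identity

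$$E\big[e^{\mathrm it'Z}Q_t(w(\varepsilon))\big]=E\Big[e^{-t'\Omega(P)t/2}\,\big\{e^{\Lambda^\infty}(\mathrm it,\partial_w)Q_t\big\}(0,P)\Big].\tag{16}$$

Only derivatives of order at most $J$ occur on the right. By (8), (10) and the bound on $\|\Lambda\|_R$, both integrands are at most $\exp\{CJ(1+\|w(\varepsilon)-\bar w\|)\}$ in modulus. By (6) and the Cauchy–Schwarz inequality, restricting either expectation to $\mathcal A$ changes it by at most $e^{CJ-cJ^2}$.

On $\mathcal A$, both $w(\varepsilon)$ and $(0,P)$ are within $hJ\le\delta$ of $\bar w$. By (8), each of the following changes in (16) costs $O(e^{-2J})$:

- replacing $\Lambda^\infty$ by $\Lambda$, because of (10);
- replacing $Q_t$ by $\Phi_t$ and keeping only derivatives of order at most $J$, because of (15);
- omitting the terms of degree above $J$ in $t$, because $(|t|/R)^J\le e^{-2J}$.

Hence

$$E\big[e^{\mathrm it'Z}F_{t,1}(P(\hat u));\mathcal A\big]=E\big[\Theta_t(P);\mathcal A\big]+O(e^{-2J}),$$

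where

$$\Theta_t(P)=e^{-t'\Omega(P)t/2}\,\big\{[e^{\Lambda}]_J(\mathrm it,\partial_w)\Phi_t\big\}(0,P).$$

For $|t|>J$, (8), (9) and (12) give $|\Theta_t(P)|\le C|t|^Je^{C|t|-c|t|^2}$ on $\mathcal A$. The integral of this bound over $|t|>J$ is $O(e^{-cJ^2})$. Moreover, Fourier inversion gives

$$\Psi\big(\mu,M_{\eta_J}(\operatorname{Res}w),\Omega\big)=(2\pi)^{-q}\int e^{\mathrm it'\mu-t'\Omega t/2}\,\Phi_t(w)\,dt .$$

Differentiation under the integral, justified by (12), shows that $(2\pi)^{-q}\int\Theta_t(P)\,dt=\mathcal B\eta_J(P)$. Together with (11), this yields

$$(2\pi)^{-q}\int_{|t|\le J}E\big[e^{\mathrm it'Z}F_{t,1}(P(\hat u));\mathcal A\big]\,dt=1-\alpha+O(J^qe^{-2J}).\tag{17}$$

#### Step 6: Inversion

Write $\Gamma=\Gamma(P(\hat u))$. On $\mathcal A$, the test accepts exactly when $|\Gamma^{-1}Z|\le1$. Let $V$ be an independent $N(0,I_q)$ vector, and put $\sigma=e^{-3J}$ and $r_\pm=1\pm e^{-2J}$. By Chebyshev's inequality, $\Pr(\sigma|\Gamma^{-1}V|>e^{-2J};\mathcal A)\le Ce^{-2J}$.

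Up to $O(e^{-2J})$, the acceptance probability therefore lies between the values at $r=r_-$ and $r=r_+$ of

$$\Pr\big(|\Gamma^{-1}(Z+\sigma V)|\le r;\mathcal A\big)=(2\pi)^{-q}\int e^{-\sigma^2|t|^2/2}\,E\big[e^{\mathrm it'Z}F_{t,r}(P(\hat u));\mathcal A\big]\,dt .$$

By (13), the range $|t|>J$ contributes at most $C\sigma^{-q}e^{-cJ^{3/2}}=O(e^{-2J})$. On the range $|t|\le J$, replacing $r_\pm$ and the Gaussian factor by one costs $O(J^qe^{-2J})$. By (17), both values equal $1-\alpha+O(J^qe^{-2J})$. This proves statement 1. ∎

### A.2 Proof of Corollary 1

Take $B=\sqrt N J^{-7}$, which exceeds $J$ for large $N$ in both cases.

In part 1, $\Delta(B)=O\big(N\exp\{-B^\theta/(2K)\}\big)$. The condition on $a$ is equivalent to $\theta(1/2-7a)>a$, so $\Delta(B)=O(e^{-J})$. The assertion about $\hat c_J$ follows from statement 2 of Theorem 1, applied with $B=J$.

In part 2, $\Delta(B)\le KNB^{-2-\gamma}=KN^{-\gamma/2}J^{7(2+\gamma)}$, while $e^{-J}\le N^{-\log N}$. Finally, $J^{12}B^2/N=J^{-2}\to0$. ∎

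### A.3 Proof of Theorem 2

As in Bahadur and Savage (1956), we offset a shift of the mean by rare outliers. Let $m=X\beta_N$, and let $t\ge1$ be a constant chosen below. Denote by $f(\lambda,z)$ the rejection probability when

$$Y_i=V_i+zm_i-t\sqrt N\operatorname{sign}(m_i)\,I_i .$$

Here all variables are independent, $V_i$ is standard normal, and $I_i$ is Bernoulli with mean $\lambda|m_i|/\sqrt N$. We take $0\le\lambda\le1$ and $N\ge d^2$. For $z=t\lambda$ all $Y_i$ are centered, so the model holds with $\beta=0$.

The $l$-th derivative in $\lambda$ of the distribution of $(I_i)$ has total variation norm at most $(2\sum|m_i|/\sqrt N)^l\le(2d)^l$. The $j$-th derivative in $z$ of the normal density has $L^1$ norm at most $d^j\sqrt{j!}$, since the $j$-th Hermite polynomial has second moment $j!$. Hence, uniformly in $t$ and $N$,

$$|\partial_\lambda^l\partial_z^jf|\le(2d)^ld^j\sqrt{j!}.\tag{18}$$

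If $|f(0,0)-\alpha|>1/(2d)$, standard normal errors prove the claim. Otherwise $f(0,1)-f(0,0)\ge1/(2d)$. By (18), the Taylor series of $f(0,\cdot)$ converges at $z=1$, uniformly in $N$. There are therefore constants $j_0$ and $c>0$, depending only on $d$, such that $|\partial_z^jf(0,0)|\ge c$ for some $1\le j\le j_0$. Note that $f(0,\cdot)$ does not depend on $t$.

Put $F(\lambda)=f(\lambda,t\lambda)$. By (18), $|F^{(j)}(0)|\ge ct^j-Ct^{j-1}$, with $C$ depending only on $d$. Fix $t$ so large that this bound is at least $2$ for all $j\le j_0$. The derivative $F^{(j+1)}$ is then bounded uniformly in $N$.

For any sequence $\lambda_0\to0$ and large $N$, we thus have $|F^{(j)}|\ge1$ on $[0,\lambda_0]$. Taking the $j$-th difference with step $\lambda_0/j$ gives

$$\max_{0\le\lambda\le\lambda_0}|F(\lambda)-\alpha|\ge\{\lambda_0/(2j)\}^j.\tag{19}$$

Choose $\lambda_0=\exp\{-(t\sqrt N)^\theta\}$. For $\lambda\le\lambda_0$ and large $N$, the errors have densities at most $1$ and variances at most $2$. Since $|y+y'|^\theta\le|y|^\theta+|y'|^\theta$,

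$$E\exp|\varepsilon_i|^\theta\le2\,E\exp(1+|V_i|+td\lambda_0)\le16 .$$

Inequality (19) gives the first assertion. The choice $\lambda_0=(t\sqrt N)^{-2-\gamma}$ bounds $E|\varepsilon_i|^{2+\gamma}$ by a constant depending only on $\gamma$, and (19) gives the second. ∎

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27:1115–1122.

Beran, R. (1988). Prepivoting test statistics: A bootstrap view of asymptotic refinements. *Journal of the American Statistical Association*, 83:687–697.

Das, D. (2026). High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. arXiv:2612.33613.

Davidson, R. and Flachaire, E. (2008). The wild bootstrap, tamed at last. *Journal of Econometrics*, 146:162–169.

Djogbenou, A. A., MacKinnon, J. G., and Nielsen, M. Ø. (2019). Asymptotic theory and wild bootstrap inference with clustered errors. *Journal of Econometrics*, 212:393–412.

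Gafarov, B. and Ura, T. (2026). Refined cluster robust inference. arXiv:2603.24786.

Hall, P. (1983). Inverting an Edgeworth expansion. *Annals of Statistics*, 11:569–576.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer, New York.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika*, 75:661–671.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325.

James, G. S. (1951). The comparison of several groups of observations when the ratios of the population variances are unknown. *Biometrika*, 38:324–329.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society, Providence.

Liu, R. Y. (1988). Bootstrap procedures under some non-i.i.d. models. *Annals of Statistics*, 16:1696–1708.

Loh, W.-Y. (1987). Calibrating confidence coefficients. *Journal of the American Statistical Association*, 82:155–162.

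Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Annals of Statistics*, 21:255–285.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability*, 2:620–628.

Neishtadt, A. I. (1984). The separation of motions in systems with rapidly rotating phase. *Journal of Applied Mathematics and Mechanics*, 48:133–139.

Nekhoroshev, N. N. (1977). An exponential estimate of the time of stability of nearly-integrable Hamiltonian systems. *Russian Mathematical Surveys*, 32(6):1–65.

Pötscher, B. M. and Preinerstorfer, D. (2025). Valid heteroskedasticity robust testing. *Econometric Theory*, 41:249–301.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics*, 28:756–778.

Welch, B. L. (1947). The generalization of "Student's" problem when several different population variances are involved. *Biometrika*, 34:28–35.

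White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica*, 48:817–838.

Withers, C. S. (1983). Expansions for the distribution and quantiles of a regular functional of the empirical distribution with applications to nonparametric confidence intervals. *Annals of Statistics*, 11:577–587.

Wu, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. *Annals of Statistics*, 14:1261–1295.

Zimmermann, G., Pauly, M., and Bathke, A. C. (2017). Small-sample performance and underlying assumptions of a bootstrap-based inference method for a general analysis of covariance model with possibly heteroskedastic and nonnormal errors. arXiv:1709.08031.
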